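# A rescaled non-convex bundle method whose bounded iterates converge on continuous semialgebraic programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Gabarrou, Alazard and Noll proved that the accumulation points of their progress function bundle method are critical when objective and constraint are locally Lipschitz and lower $C^1$. We show that this method can diverge for quadratic data, and that its inner loop can run forever on a spectral abscissa. We then modify its cutting planes and add an adaptive scaling parameter. For continuous semialgebraic data, every bounded sequence of serious iterates of the modified method has finite length. Its limit is a Fritz John point of the program or of the constraint violation. Neither Lipschitz continuity nor a constraint qualification is assumed. If the limit does satisfy a qualification condition, it is a Karush–Kuhn–Tucker point of the respective problem, and the error is bounded by a negative power of the total number of trial steps.

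**Keywords** Non-convex bundle method · Progress function · Non-Lipschitz optimization · Łojasiewicz inequality · Spectral abscissa · $H_\infty$-control

## 1 Introduction

In structured feedback design one minimizes a closed-loop $H_\infty$-norm subject to bounds on other such norms. Gabarrou, Alazard and Noll [1] solve programs of this type by a bundle method built on a progress function and downshifted tangents. Their Theorem 1 assumes locally Lipschitz, lower $C^1$, weakly coercive data. It concludes that the serious iterates are bounded and that their accumulation points are critical.

Two questions remain. The theorem does not say whether the controller gains converge. Nor does it cover the stability constraint added in [1, Sect. 5.2], because the spectral abscissa is not locally Lipschitz.

Subsequence convergence was later extended to upper $C^1$ data in [2,3]. Noll [4] obtained convergence of non-smooth descent methods to a single point from a strong Kurdyka–Łojasiewicz condition. For bundle methods, convergence of the iterates was proved for weakly convex functions, under an error bound in [5] and under the Kurdyka–Łojasiewicz property by Xu, Li and Pong [6]. Bolte and Pauwels [7] treat sequential convex programming for smooth semialgebraic programs under a constraint qualification. Beyond the Lipschitz class, Burke and Lin [8] analyze gradient sampling for directionally Lipschitz functions.

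We answer both questions for a modification of the method of [1]. If objective and constraints are continuous and semialgebraic, and the serious iterates have an accumulation point, then they converge to it along a path of finite length. This needs no weak convexity, no Lipschitz or directional Lipschitz property, and no constraint qualification. The limit satisfies Fritz John conditions. A qualification at the limit is used only to obtain Karush–Kuhn–Tucker (KKT) conditions and a rate. For lower $C^1$ data, the modified method retains the conclusion of [1].

The proof rests on a Łojasiewicz inequality for bundles of epigraph normals with possibly unbounded multipliers (Lemma 7), and on a scaling test which makes every serious step benefit from it. Several ingredients are borrowed. The progress function and proximity control come from [1,9], and aggregation from Kiwiel [10]. Normalizing subgradients goes back to Shor [11], and the scaling test resembles steering rules for penalty parameters [12]. We use Kurdyka's argument along definable curves [13], the projection formula of [14], the semismoothness argument of [15], and the usual passage from a Łojasiewicz inequality to finite length [16].

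Section 2 states the program and gives two counterexamples for the original method. Section 3 presents the algorithm and Sect. 4 its convergence analysis. Section 5 returns to flight control.

## 2 The design problem and two obstacles

### 2.1 Optimization program

We consider
$$\min\{f(x): c(x)\le 0,\ h(x)\le 0\}. \tag{1}$$
The function $h$ is continuous on $\mathbb R^n$. The functions $f,c$ are continuous on an open set $S$ containing $X=\{h\le0\}$. A point of $X$ is assumed known, and serious iterates will stay in $X$. In control, $S$ is the set of stabilizing gains and $h\le 0$ is a stability margin. The constraint $h$ may be absent, in which case $X=S=\mathbb R^n$.

The method of [1] addresses the case without $h$. At a serious iterate $x$ it models the progress function
$$\max\{f(\cdot)-f(x)-\mu c(x)_+,\ c(\cdot)-c(x)_+\}$$
by a maximum of planes plus $\frac12(\cdot-x)^\top Q(\cdot-x)$. The symmetric matrix $Q$ may be chosen freely within a fixed norm bound. A trial step minimizes the model plus $\frac\tau2\|\cdot-x\|^2$. It is accepted if the ratio of actual to predicted decrease is at least $\gamma\in(0,1)$.

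At a rejected step $z$, called a null step, a tangent $t$ is drawn and the plane $t-[t(x)]_+-\kappa\|z-x\|^2$ joins the model. The parameter $\tau$ is kept or doubled after a null step, and kept or halved after a serious step.

### 2.2 Divergence for quadratic data

Let $f(x)=x_1$ and $c(x)=x_2^2-x_1^2$ on $\mathbb R^3$. Start each inner loop with the tangents at $x^j$ to the two branches of the progress function. Choose $\epsilon\in(0,1)$ with $(1-\epsilon^2)/(1+3\epsilon^2)>\gamma$, choose a small $a_1>0$, and put
$$a_{j+1}=a_j-b_j,\qquad b_j=\frac{(1+3\epsilon^2)a_j^2}{1+2(1+\epsilon^2)a_j}.$$
Then $a_j\downarrow0$ and $\sum a_j=\infty$.

Prescribe $x^j_1=a_j$ and $x^j_2=(-1)^j\epsilon a_j$. For $d=x^{j+1}-x^j$ prescribe $d_3=\pi_jd_2$, with arbitrary signs $\pi_j$. By the choice of $b_j$, both planes have the value $-b_j$ at $x^{j+1}$. Put
$$\lambda_j=\frac{b_j+2a_j}{1+2a_j},\qquad k_j=\frac{2(1-\lambda_j)a_j}{a_j+a_{j+1}},\qquad H_j=\begin{bmatrix}1&0&0\\0&2k_j&-\pi_jk_j\\0&-\pi_jk_j&k_j\end{bmatrix}.$$
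Then $0<\lambda_j<1$ and $H_jd=-\lambda_j\nabla f(x^j)-(1-\lambda_j)\nabla c(x^j)$. Hence $x^{j+1}$ is the first trial step if $Q_j=H_j-\tau I$.

For small $a_1$ all $k_j$ are close to 1, so $0\preceq Q_j\preceq3I$ whenever $0<\tau\le\frac14$. The predicted decrease is then at most $b_j$. The actual decrease is $\min\{b_j,(1-\epsilon^2)a_{j+1}^2\}$, which is at least $\gamma b_j$ for small $a_1$. Starting from $\tau=\frac14$, every first trial step is therefore accepted.

Since $|d_3|\to0$ and $\sum|d_3|=\infty$, the signs can be chosen so that the accumulation points fill the segment $\{0\}\times\{0\}\times[0,1]$. Adding $[\|x\|^2-9]_+^2$ to $f$ and $c$ makes them coercive and does not affect the run.

### 2.3 An infinite inner loop for a spectral abscissa

Let $c\equiv-1$ and
$$f(y)=-y_1-y_2+4\sqrt{[y_1-y_2^2]_+},$$
which is the spectral abscissa of $\begin{bmatrix}-y_1-y_2&4\\4(y_1-y_2^2)&-y_1-y_2\end{bmatrix}$. Take $x=0$, where $(0,1)$ is a descent direction. Let $Q=0$ and $\tau_1\ge6$, and start with the plane $-y_1-y_2$, which stays in the model.

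At a null step $z$ with $z_1>z_2^2$, put $M=2(z_1-z_2^2)^{-1/2}$. The tangent to $f$ at $z$ has the value $Mz_1>0$ at the origin. The cutting plane is thus
$$-y_1-y_2+M(y_1-2z_2y_2)-\kappa\|z\|^2 .$$
We claim that the $k$th trial step $y$ satisfies
$$1/\tau_k\le y_2\le\tfrac14,\qquad \tfrac43y_2^2\le y_1\le1. \tag{2}$$
These bounds give $y_1-y_2^2\ge\max\{y_1/4,\,y_2^2/3\}$. So $f(y)\ge-y_1-y_2+\sqrt{y_1}+2y_2/\sqrt3>0$, and $y$ is a null step.

Suppose (2) holds for the earlier steps. The convex combination of active planes in the optimality condition has the form $-y_1-y_2+A(y_1-2by_2)-A'$, with $A,A'\ge0$ and $b\in[1/\tau_k,\frac14]$. Therefore
$$\tau_ky=(1-A,\ 1+2Ab),\qquad A(y_1-2by_2)\ge0 .$$
If $A=0$, then (2) is immediate. If $A>0$, then $y_1\ge2by_2>0$, so $A<1$ and $y_2\le3/(2\tau_k)\le\min\{\frac14,\frac32b\}$. Again (2) follows. The inner loop never ends.

## 3 Rescaled non-convex bundle method

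### 3.1 Progress function and optimality conditions

Write $\varphi_0=f$, $\varphi_1=c$, $\varphi_2=h$. For $x\in X$ define the non-positive levels
$$\ell_0(x)=-\mu c(x)_+,\qquad \ell_1(x)=\min\{c(x),0\},\qquad \ell_2(x)=h(x),$$
and the branches
$$B_i(y,x)=\varphi_i(y)-\varphi_i(x)+\ell_i(x).$$
The active set is $I(x)=\{i:\ell_i(x)=0\}$. It contains the *leading index* $i^*(x)$, defined as $0$ if $c(x)\le0$ and as $1$ otherwise.

Let $J(x)=\{i\in\{1,2\}:\varphi_i(x)\le0\}$ index the constraints satisfied at $x$. Given a scaling parameter $w\ge1$, put $\omega_i=w$ for $i\in J(x)$ and $\omega_i=1$ otherwise. Our progress function is
$$F(y,x)=\max_i\ \omega_iB_i(y,x).$$
For $y\notin S$ only the last branch is used, so that $F(y,x)=wh(y)>0$. For $w=1$ and without $h$, this is the progress function of [1].

Let $N_i(z)$ be the Clarke normal cone to the epigraph of $\varphi_i$ at $(z,\varphi_i(z))$. It is the closed convex hull of the limiting normal cone [17]. The Clarke subdifferential is $\partial\varphi_i(z)=\{g:(g,-1)\in N_i(z)\}$. Fix $\Lambda>0$ and put
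$$D_i(z)=\{(v,\theta):(v,-\theta)\in N_i(z),\ \max\{\theta,\|v\|/\Lambda\}=1\}.$$
This set is compact and non-empty, and its elements have $\theta\in[0,1]$.

We assume that $\varphi_i(z)$ and one element of $D_i(z)$ can be computed. Any subgradient $g$ provides one, namely $(\theta g,\theta)$ with $\theta=\min\{1,\Lambda/\|g\|\}$. Elements with $\theta=0$ correspond to horizon subgradients.

We call $x\in X$ *critical* if
$$0\in\operatorname{conv}\{v:(v,\theta)\in D_i(x),\ i\in I(x)\}.$$
These are Fritz John conditions with horizon subgradients included. We call $x$ *qualified* if
$$0\notin\operatorname{conv}\{v:(v,\theta)\in D_i(x),\ i\in I(x),\ \text{with }\theta=0\text{ if }i=i^*(x)\}. \tag{3}$$
Every non-critical point is qualified.

**Lemma 1** *If $x$ is critical and qualified, then with $i^*=i^*(x)$,*
$$0\in\partial\varphi_{i^*}(x)+\sum_{i\in I(x)\setminus\{i^*\}}\{v:(v,-\theta)\in N_i(x)\text{ for some }\theta\ge0\}. \tag{4}$$

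*Proof* Take a vanishing convex combination $\sum\lambda_lv_l$ and sum the pairs $\lambda_l(v_l,-\theta_l)$ branch by branch. This gives $(v^i,-\theta^i)\in N_i(x)$ with $\sum_iv^i=0$. By (3) we have $\theta^{i^*}>0$. Divide by $\theta^{i^*}$. □

For feasible $x$, (4) is the KKT condition for (1). For infeasible $x$ it is the KKT condition for minimizing $c$ over $X$.

Suppose $h$ is absent and $f,c$ are lower $C^1$. Then criticality means $0\in\operatorname{conv}\bigcup_{i\in I(x)}\partial\varphi_i(x)$, which is the condition obtained in [1, Thm. 1]. In that case (3) fails only if $c(x)=0$ and $0\in\partial c(x)$.

### 3.2 Cutting planes

Fix $x\in X$, $w\ge1$ and a symmetric $Q$ with $\|Q\|\le q$. Take a branch $i$, a base point $z$ in the domain of $\varphi_i$, and $(v,\theta)\in D_i(z)$. Put $\Delta=z-x$ and
$$p=\begin{cases}B_i(z,x)&\text{if }\theta=1,\\ \theta\min\{B_i(z,x),0\}&\text{if }\theta<1,\end{cases}\qquad r=\min\{w,\ \omega_i/\theta\}, \tag{5}$$
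where $\omega_i/0=\infty$. Then
$$1\le r\le w,\qquad r\theta\le\omega_i,\qquad rp\ge\min\{\omega_iB_i(z,x),0\}. \tag{6}$$
The *elementary plane* for these data is $a+g^\top(\cdot-x)$, where
$$g=rv-Q\Delta,\qquad a=\min\Big\{r(p-v^\top\Delta)+\tfrac12\Delta^\top Q\Delta,\ \ \omega_i\ell_i(x)\Big\}-\kappa w\|\Delta\|^2. \tag{7}$$

If $w=\theta=1$ and $\ell_i(x)=0$, this is the downshifted tangent of [1]. In general the slope of the branch is clipped at $\Lambda w$, and a steep tangent has its value at $z$ capped at zero. Each plane is also shifted below the level of its own branch.

For $z=x$ and $i\in I(x)$ we get $a=0$ and $\|g\|\le\Lambda w$. Such a plane is an *exactness plane*.

An elementary plane is *saturated* if $i\in J(x)$ or $\theta<1/w$. Saturated planes have $r=w$. All others have $r\theta=1$.

### 3.3 Working model

The working model is
$$F_k(y,x)=\max_{(a,g)\in\mathcal G_k}\big[a+g^\top(y-x)\big]+\tfrac12(y-x)^\top Q(y-x).$$
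The set $\mathcal G_k$ is finite and contains an exactness plane. Its members are convex combinations of elementary planes for the current $x,Q,w$. Base points are either null steps made with these $x,Q,w$, or arbitrary points within a fixed distance $R$ of $x$. Thus anticipated planes are allowed, and old information can be recycled by evaluating (7) anew.

With each plane we store the total weight $\beta\in[0,1]$ of the saturated planes in its combination. This number is averaged along with $a$ and $g$. Since all $a\le0$, we have $F_k(x,x)=0$.

### 3.4 Tangent program

The trial step $y^k$ solves
$$\min_y\ F_k(y,x)+\tfrac{\tau_k}2\|y-x\|^2, \tag{8}$$
where $H=Q+\tau_kI\succ0$. Put $d=y^k-x$. By optimality, some convex combination $(a_k^*,g_k^*)$ of the planes active at $y^k$ satisfies $g_k^*=-Hd$. This is the aggregate plane. We denote its saturated weight by $\beta_k$ and put
$$\alpha_k=-a_k^*\ge0,\qquad \sigma_k=\|g_k^*\|+\sqrt{w\alpha_k}.$$
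The predicted decrease is
$$\delta_k:=-F_k(y^k,x)=\alpha_k+\tfrac12d^\top Hd+\tfrac12\tau_k\|d\|^2. \tag{9}$$

### 3.5 Management of the scaling and proximity parameters

The residual $\sigma_k$ may be small merely because constraint gradients are small, as in Sect. 2.2, or because clipped planes cancel. In that event we double $w$. Acceptance and the update of $\tau$ after a null step follow [1].

**Algorithm A.** Rescaled proximity control algorithm for (1)

*Parameters:* $0<\gamma<\tilde\gamma<1$; $\mu,\kappa,\Lambda,q,R,\sigma_0,\tau_0>0$; $q+\tau_0\le T<\infty$.

1. **Initialize outer loop.** Choose $x^1\in X$. Put $w=1$ and $j=1$.
2. **Stopping test.** Stop if $x^j$ is critical. Otherwise choose a symmetric $Q$ with $\|Q\|\le q$.
3. **Initialize model.** Put $k=1$. Choose $\mathcal G_1$, and choose $\tau_1\in[\tau_0w,Tw]$ with $Q+\tau_1I\succeq\tau_0I$.
4. **Trial step.** Solve (8) at $x=x^j$.
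5. **Scaling test.** If $\beta_k\ge\frac12$ and $\sigma_k\le\sigma_0$, double $w$ and go to step 3.
6. **Acceptance test.** If $F(y^k,x^j)\le-\gamma\delta_k$, put $x^{j+1}=y^k$, increase $j$ and go to step 2.
7. **Update model.** Build $\mathcal G_{k+1}$ containing the aggregate plane and an elementary plane based at $y^k$ for a branch attaining $F(y^k,x^j)$.
8. **Update proximity parameter.** If $F_{k+1}(y^k,x^j)\le-\tilde\gamma\delta_k$, put $\tau_{k+1}=2\tau_k$. Otherwise put $\tau_{k+1}=\tau_k$. Increase $k$ and go to step 4.

The $j$th inner loop consists of all trial steps made at $x^j$. A *sweep* is the part of an inner loop made with one value of $w$. Three planes per model suffice.

## 4 Convergence analysis

Fix a polynomially bounded o-minimal structure on the real field, and call a function *tame* if it is continuous and definable in it. The reader may take "definable" to mean "semialgebraic". We use the following facts from [18].

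- First-order formulas preserve definability, and definable families of non-empty sets have definable selections. In particular, $D_i$ has a definable graph if $\varphi_i$ is tame.
- Definable sets have finite definable $C^1$ Whitney stratifications.
- A definable function $u$ on $(0,s_0)$ is $C^1$, monotone and of constant sign near $0$. Either it vanishes near $0$, or $u(s)\sim bs^\chi$ with $b\neq0$ and $\chi\in\mathbb R$.

Consequently, if such a $u$ is bounded, then $u'$ is integrable near $0$ and $su'(s)\to0$. If $u\ge0$ and $u(s)\to0$, then $u'\ge0$ near $0$.

Recall that a function is lower $C^1$ if it is locally a maximum of a compact family of functions whose values and gradients are jointly continuous.

**Theorem 1** *Suppose each of $f,c,h$ is lower $C^1$ or tame.*

*(a) Every inner loop of Algorithm A is finite. The algorithm either stops at a critical point, or generates an infinite sequence $x^j\in X$ all of whose accumulation points are critical.*

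*Suppose now that $f,c,h$ are all tame, and that the sequence $x^j$ is infinite and has an accumulation point $\bar x$.*

*(b) Then $\sum_j\|x^{j+1}-x^j\|<\infty$ and $x^j\to\bar x$.*

*(c) If $\bar x$ is qualified, then it satisfies (4), and $w$ changes only finitely often. Moreover, there are $C,\zeta>0$ with*
$$\|x^j-\bar x\|\le C\,n_j^{-\zeta},$$
*where $n_j$ is the total number of trial steps in the first $j$ inner loops.*

An accumulation point exists under the weak coercivity hypotheses of [1], as noted in the proof. We prepare the argument with six lemmas. The letter $C$ denotes positive constants which may change from line to line.

**Lemma 2** *(i) Let $\varphi_i$ be tame, and let $z(s)$ and $(v(s),\theta(s))\in D_i(z(s))$ be definable curves. Then for small $s>0$,*
$$\theta\,(\varphi_i\circ z)'=v^\top z'. \tag{10}$$
*(ii) Let $\varphi_i$ be tame or lower $C^1$, let $\bar x\in X$ and $\epsilon>0$. For all $z$ near $\bar x$ and all $(v,\theta)\in D_i(z)$,*
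$$v^\top(z-\bar x)\ge\theta\min\{\varphi_i(z)-\varphi_i(\bar x),0\}-\epsilon\|z-\bar x\|. \tag{11}$$

*Proof* i) As in [14], take a Whitney stratification of the epigraph. A regular normal is orthogonal to the stratum through its base point. By Whitney's condition (a), the same holds for limiting normals, and hence for Clarke normals. The curve $(z,\varphi_i\circ z)$ stays in one stratum for small $s$. This gives (10).

ii) If $\varphi_i$ is lower $C^1$, then $g^\top(z-\bar x)\ge\varphi_i(z)-\varphi_i(\bar x)-\epsilon\|z-\bar x\|$ for $z$ near $\bar x$ and $g\in\partial\varphi_i(z)$; see [19, Thm. 2]. Here $v=\theta g$ with $0<\theta\le1$, so (11) follows.

Let $\varphi_i$ be tame and suppose (11) fails arbitrarily close to $\bar x$. Then it fails along definable curves $z(s)=\bar x+su(s)$, $v(s)$, $\theta(s)$, with $\|u\|=1$. Put $W=\varphi_i\circ z-\varphi_i(\bar x)$, which tends to $0$. Since $su'\to0$, (10) gives $v^\top u=\theta W'+o(1)$.

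If $W\ge0$, then $W'\ge0$. If $W<0$, write $W=sb$, so that $W'=b+sb'$. Either $b'\ge0$, or the negative function $b$ is decreasing, hence bounded near $0$, and then $sb'\to0$. In all cases $v^\top u\ge\theta\min\{W/s,0\}-o(1)$. This contradicts the failure of (11). □

For the data of an elementary plane, put
$$E=[v^\top\Delta-p]_+,\qquad e=\|\Delta\|+\sqrt E.$$
These quantities do not depend on $w$ or $Q$.

Write the aggregate plane of a trial step as a convex combination of elementary planes with weights $\lambda_l$, and index their data by $l$. We call $\nu_l=\lambda_lr_l$ the multipliers. By (6) and the definition of $\beta_k$,
$$\max\{1,\beta_kw\}\le\sum\nu_l\le w. \tag{12}$$

**Lemma 3** *There is $C_0$, depending only on the parameters of the algorithm and not on $w$, such that every trial step satisfies*
$$\Big\|\sum\nu_lv_l\Big\|+\sum\nu_le_l\le C_0\sigma_k,\qquad \sum\nu_l|\ell_{i_l}(x)|\le\sigma_k^2, \tag{13}$$
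$$\sigma_k\|y^k-x\|\le C_0\delta_k. \tag{14}$$

*Proof* By (7), each elementary plane satisfies
$$\kappa w\|\Delta\|^2+|\ell_i(x)|\le-a,\qquad rE\le-a+\tfrac q2\|\Delta\|^2 .$$
Average with the weights $\lambda_l$ and use $r_l\le w$. This gives $\sum\nu_l|\ell_{i_l}(x)|\le w\alpha_k$ and $\sum\nu_le_l^2\le C\alpha_k$. By Cauchy–Schwarz and (12), $\sum\nu_le_l\le C\sqrt{w\alpha_k}$. Also
$$\Big\|\sum\nu_lv_l-g_k^*\Big\|\le q\sum\lambda_l\|\Delta_l\|\le q\sqrt{\alpha_k/\kappa}.$$
This proves (13).

By (9), $\delta_k\ge\alpha_k+\frac12\tau_k\|d\|^2\ge\sqrt{2\tau_k\alpha_k}\,\|d\|$. Since $\tau_k\ge\tau_0w\ge\tau_0$, we obtain
$$\sqrt{w\alpha_k}\,\|d\|\le\frac{\delta_k}{\sqrt{2\tau_0}},\qquad \|g_k^*\|\|d\|\le(q+\tau_k)\|d\|^2\le2\Big(1+\frac q{\tau_0}\Big)\delta_k .$$
Adding these proves (14). □

**Lemma 4** *Let $\bar x\in X$ be qualified. There are a neighborhood $U$ of $\bar x$ and a number $\bar w$ such that step 5 never doubles a value $w>\bar w$ at a serious iterate in $U$. If $\bar x$ is not critical, there is also $\eta>0$ such that $\sigma_k\ge\eta$ for all trial steps at serious iterates in $U$, whatever the value of $w$.*

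*Proof* i) Put $i^*=i^*(\bar x)$. By separation, there is $\xi$ with $\xi^\top v>1$ on the compact set in (3). The part of $D_{i^*}(\bar x)$ where $\xi^\top v\le1$ is compact, and $\theta>0$ on it. Hence for some $K\ge0$,
$$\xi^\top v+K\theta\,\mathbf 1_{i=i^*}\ \ge\ \max\{|\theta|,\|v\|/\Lambda\} \tag{15}$$
holds strictly for all $i\in I(\bar x)$ and $(v,\theta)\in D_i(\bar x)$. If $\bar x$ is not critical, we can choose $\xi$ so that $K=0$.

The limiting normal cone has a closed graph and $\varphi_i$ is continuous. So (15) holds for limiting normals $(v,-\theta)$ at all $z$ with $\|z-\bar x\|\le2\epsilon$, for some $\epsilon>0$. Since (15) defines a closed convex cone, it holds on all of $D_i(z)$. Decrease $\epsilon$ so that $|\ell_i|\ge\epsilon$ on $X\cap U$ for $i\notin I(\bar x)$, where $U=B(\bar x,\epsilon)$.

ii) Consider a trial step at $x\in U$. By (13), the terms with $i_l\notin I(\bar x)$ or $\|\Delta_l\|>\epsilon$ have total multiplier at most $(C_0\sigma_k+\sigma_k^2)/\epsilon$. All other terms satisfy (15) with right-hand side $1$.

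For small $\epsilon$ we have $i^*\notin J(x)$, so (6) gives $\sum_{i_l=i^*}\nu_l\theta_l\le1$. Multiply (15) by $\nu_l$, sum, and use (13) and $\|v_l\|\le\Lambda$. The result is
$$\sum\nu_l\le C(\sigma_k+\sigma_k^2)+K,$$
with $C$ independent of $w$.

If step 5 doubles $w$, then (12) yields $w/2\le C(\sigma_0+\sigma_0^2)+K$. If $K=0$, then (12) yields $1\le C(\sigma_k+\sigma_k^2)$. □

In the next two lemmas $w$ is fixed and $L=\Lambda w$. Let $x\in X$ and $\eta>0$. We call
$$\bar\tau\ge\max\{Tw,\ 2q,\ 32wL^2/\eta^2\}$$
a *barrier* for $(x,\eta)$ if the following holds. Whenever $d$, $\delta$, $i$ and $(v,\theta)\in D_i(x+d)$ satisfy
$$\frac\eta{6\bar\tau}\le\|d\|\le\frac{4L}{\bar\tau},\qquad \frac\eta6\|d\|\le\delta\le2L\|d\|,\qquad \omega_iB_i(x+d,x)>-\gamma\delta, \tag{16}$$
then, with $r$ as in (5),
$$\min\{-\gamma\delta,\ \omega_i\ell_i(x)+rv^\top d\}-\big(\kappa w+\tfrac q2\big)\|d\|^2>-\tilde\gamma\delta. \tag{17}$$

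**Lemma 5** *Suppose each $\varphi_i$ is lower $C^1$ or tame. For every $\bar x\in X$ and $\eta>0$, some $\bar\tau$ is a barrier for $(x,\eta)$ for all $x\in X$ near $\bar x$.*

*Proof* Put $\epsilon=(\tilde\gamma-\gamma)\eta/24$. Consider $x$ with $\|x-\bar x\|\le1/\bar\tau$ and data satisfying (16), and put $y=x+d$. Then $\|y-\bar x\|\le(4L+1)/\bar\tau$ and $B_i(y,x)>-8L^2/\bar\tau$.

Fix $\bar\tau$ so large that these bounds force $i\in I(\bar x)$, that (11) holds at $y$ with $\epsilon/w$ in place of $\epsilon$, and that $(\kappa w+q/2)\|d\|\le\epsilon$. Multiplying (11) by $r$ and using (6) gives
$$rv^\top(y-\bar x)\ge\omega_i\min\{\varphi_i(y)-\varphi_i(\bar x),0\}-\epsilon\|y-\bar x\|.$$
By (16) and $\ell_i(x)\le0$,
$$\omega_i\big(\varphi_i(y)-\varphi_i(\bar x)\big)\ge-\gamma\delta-w|\varphi_i(x)-\varphi_i(\bar x)|.$$
Hence $\omega_i\ell_i(x)+rv^\top d\ge-\gamma\delta-\epsilon\|d\|-u(x)$, where
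$$u(x)=(\epsilon+L)\|x-\bar x\|+w\max_{i\in I(\bar x)}\big(|\varphi_i(x)-\varphi_i(\bar x)|+|\ell_i(x)|\big).$$
As $u(x)\to0$ for $x\to\bar x$, we have $u(x)\le\epsilon\eta/(6\bar\tau)\le\epsilon\|d\|$ near $\bar x$. The left-hand side of (17) is then at least
$$-\gamma\delta-3\epsilon\|d\|\ge-(\gamma+18\epsilon/\eta)\delta>-\tilde\gamma\delta .\qquad\square$$

**Lemma 6** *Let $\bar\tau$ be a barrier for $(x,\eta)$, and consider a sweep at $x$ in which all $\sigma_k\ge\eta$. Then all $\delta_k\ge\eta^2/(C\bar\tau)$, and the sweep has at most $C\bar\tau^3/\eta^4$ trial steps. Here $C$ depends only on $w$ and the parameters.*

*Proof* i) The optimal value $V_k$ of (8) is at most $F_k(x,x)=0$. The exactness plane gives
$$-L\|d\|+\tfrac12d^\top Hd\le V_k\le0,\qquad \delta_k\le L\|d\|+\tfrac q2\|d\|^2. \tag{18}$$

ii) We show that $\tau_k<2\bar\tau$ throughout. Since $\tau_1\le\bar\tau$, it suffices to show that step 8 never doubles a value $\tau_k\in[\bar\tau,2\bar\tau)$.

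Consider a null step with such a value. As $\tau_k\ge2q$, (18) gives $\|d\|\le4L/\tau_k$ and $\delta_k\le2L\|d\|$. Thus $w\alpha_k\le w\delta_k\le8wL^2/\bar\tau\le\eta^2/4$, and so
$$\eta/2\le\|g_k^*\|\le\tfrac32\tau_k\|d\|.$$
It follows that $\|d\|\ge\eta/(6\bar\tau)$ and $\delta_k\ge\frac12\tau_k\|d\|^2\ge\eta\|d\|/6$. Therefore (16) holds for $\delta_k$ and the data of the plane added in step 7. By (7), that plane ensures
$$F_{k+1}(y^k,x)\ge\min\big\{rp,\ \omega_i\ell_i(x)+rv^\top d-\tfrac12d^\top Qd\big\}-\kappa w\|d\|^2 .$$
By (6), $rp>-\gamma\delta_k$. So (17) gives $F_{k+1}(y^k,x)>-\tilde\gamma\delta_k$, and $\tau_k$ is kept.

iii) By (9), $\alpha_k\le\delta_k$ and $\|g_k^*\|^2\le\|H\|\,d^\top Hd\le2(q+2\bar\tau)\delta_k$. Hence $\eta^2\le\sigma_k^2\le C\bar\tau\delta_k$.

iv) Consider $P$ consecutive trial steps with the same $\tau$. The aggregate plane plus $\frac12(\cdot-x)^\top H(\cdot-x)$ has minimum $V_k$, attained at $y^k$. That plane belongs to $\mathcal G_{k+1}$, so
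$$V_{k+1}\ge V_k+\tfrac{\tau_0}2\|y^{k+1}-y^k\|^2 .$$
By (18), $V_k\ge-L^2/(2\tau_0)$. Thus $\sum\|y^{k+1}-y^k\|^2\le L^2/\tau_0^2$ over these steps.

Again by (18), $\|d\|\le2L/\tau_0$ and $\delta_k\le C$. All base points therefore lie within a fixed distance of $x$, and the models have a common Lipschitz constant $C$ on the ball of radius $2L/\tau_0$ about $x$. Since $\tau$ was not doubled,
$$\delta_{k+1}\le-F_{k+1}(y^k,x)+C\|y^{k+1}-y^k\|\le\tilde\gamma\delta_k+C\|y^{k+1}-y^k\| .$$
Summing and using Cauchy–Schwarz gives $(1-\tilde\gamma)\sum\delta_k\le C\sqrt P$. By iii), $P\le C\bar\tau^2/\eta^4$. Finally, $\tau$ takes at most $1+\log_2(2\bar\tau/\tau_0)\le C\bar\tau$ values. □

We now prove the Łojasiewicz inequality. Put
$$X_0=X\cap\{c\le0\},\quad I_0=\{0,1,2\},\qquad X_1=X\cap\{c>0\},\quad I_1=\{1,2\}.$$
For $m\in\{0,1\}$, $x\in X_m$ and $i\in I_m$ we have
$$B_i(z,x)=\varphi_i(z)-\mathbf 1_{i=m}\,\varphi_m(x). \tag{19}$$

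**Lemma 7** *Let $f,c,h$ be tame, $\bar x\in X$ and $m\in\{0,1\}$. There are $b,s_0>0$ and $\chi\in[0,1)$ with the following property. Let $x\in X_m$ satisfy $\|x-\bar x\|\le1$ and $s:=\varphi_m(x)-\varphi_m(\bar x)\in(0,s_0)$. Then every finite family of indices $i_l\in I_m$, base points $z_l$, pairs $(v_l,\theta_l)\in D_{i_l}(z_l)$ and numbers $\nu_l\ge0$ satisfies*
$$\Big\|\sum\nu_lv_l\Big\|+\sum\nu_le_l\ \ge\ b\,s^\chi\sum_{i_l=m}\nu_l\theta_l. \tag{20}$$

*Proof* i) By homogeneity we may assume $\sum_{i_l=m}\nu_l\theta_l=1$. Apply Carathéodory's theorem for cones to the vectors $(v_l,e_l,\mathbf 1_{i_l=m}\theta_l)$. It shows that families with $n+2$ terms suffice.

Let $\psi(s)$ be the smaller of $1$ and the infimum of the left-hand side of (20), taken over such families and all admissible $x$ at level $s$. This function is definable. If its limit at $0$ is positive, the lemma holds with $\chi=0$.

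Otherwise put $t(s)=\psi(s)+s$, which tends to $0$. Select $x(s)$ and a family, definably in $s$, such that the left-hand side of (20) is at most $t(s)$. For small $s$ the indices $i_l$ are constant and all curves are $C^1$. The bounded curve $x(s)$ converges to some $\tilde x\in X$.

ii) Each $e_l(s)$ has a limit in $[0,\infty]$. If this limit is not $0$, then $\nu_l\le Ct$. Discard those terms. For small $s$ the remaining terms satisfy $e_l\to0$ and
$$\Big\|\sum\nu_lv_l\Big\|\le Ct,\qquad \sum\nu_le_l\le t,\qquad \sum_{i_l=m}\nu_l\theta_l\ge\tfrac12. \tag{21}$$

iii) Fix a remaining term and drop the index $l$. Put $W(s)=B_i(z(s),x(s))$. Since $z(s)\to\tilde x$, we have $W\to\ell_i(\tilde x)\le0$. From (10), (19) and $(\varphi_m\circ x)'=1$ we get
$$\mathbf 1_{i=m}\,\theta=v^\top x'+v^\top\Delta'-\theta W'. \tag{22}$$
We claim that for small $s$,
$$\theta W'\ge p'-C|\theta'|\,e. \tag{23}$$
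One of three cases holds for all small $s$.

- If $\theta=1$, then $p=W$ and (23) is an equality.
- If $\theta<1$ and $W\ge0$, then $p=0$. Also $W\to0$, so $W'\ge0$.
- If $\theta<1$ and $W<0$, then $p=\theta W$, so $\theta W'=p'+\theta'|W|$. This gives (23) when $\theta'\ge0$. When $\theta'<0$, the function $\theta$ is bounded away from zero near $s=0$. Since $\theta|W|=-p\le E+\Lambda\|\Delta\|\le Ce$, we get $|W|\le Ce$, and (23) follows.

iv) The function $p+E-v^\top\Delta$ is non-negative by the definition of $E$. It tends to $0$, because $p\le[W]_+\to0$ and $e\to0$. Its derivative is therefore non-negative for small $s$. This means
$$v^\top\Delta'-p'\le E'-v'^\top\Delta\le e\,\big(2|(\sqrt E)'|+\|v'\|\big).$$
Together with (22) and (23), this gives for every remaining term
$$\mathbf 1_{i_l=m}\,\theta_l\le v_l^\top x'+e_lu_l,\qquad u_l=2|(\sqrt{E_l})'|+\|v_l'\|+C|\theta_l'|. \tag{24}$$
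The curves $\sqrt{E_l}$, $v_l$, $\theta_l$ and $x$ are bounded and definable. Hence $u_l$ and $\|x'\|$ are integrable near $0$.

v) Multiply (24) by $\nu_l$ and sum. By (21),
$$\tfrac12\le t(s)\Big(C\|x'(s)\|+\sum_lu_l(s)\Big).$$
No bound on the $\nu_l$ was needed for this. Thus $1/t$ is integrable near $0$. Since $t(s)\sim b's^\chi$ with $b'>0$, and $t(s)\to0$, we must have $0<\chi<1$. Then $\psi(s)=t(s)-s\ge\frac12b's^\chi$ for small $s$. □

*Proof of Theorem 1* i) An inner loop is entered only at a non-critical point $x$. Lemma 4 with $\bar x=x$ shows that $w$ is doubled finitely often in this loop, and that all $\sigma_k\ge\eta>0$. By Lemmas 5 and 6 each sweep is finite, and all $\delta_k>0$. So the inner loop is finite.

ii) Assume the sequence $x^j$ is infinite. Let $\delta^j,\sigma^j$ belong to the accepted trial step of loop $j$. Acceptance gives $h(x^{j+1})<0$, so all $x^j\in X$.

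If $c(x^j)\le0$, acceptance also gives $c(x^{j+1})<0$ and $f(x^{j+1})\le f(x^j)-\gamma\delta^j$. If $c(x^j)>0$, it gives $c(x^{j+1})\le c(x^j)-\gamma\delta^j$. Hence there is $m\in\{0,1\}$ such that, for all large $j$, $x^j\in X_m$ and $\varphi_m(x^j)$ is strictly decreasing. The weak coercivity hypotheses of [1] exclude such a decrease along a subsequence tending to infinity. Under those hypotheses the sequence is therefore bounded.

Let $\bar x$ be an accumulation point. Then $\bar x\in X$, and $s_j=\varphi_m(x^j)-\varphi_m(\bar x)$ eventually decreases strictly to $0$. By (14),
$$s_j-s_{j+1}\ge\gamma\delta^j\ge\frac\gamma{C_0}\,\sigma^j\|x^{j+1}-x^j\|. \tag{25}$$

iii) Suppose there are $b,\epsilon>0$ and $\chi\in[0,1)$ such that
$$\sigma^j\ge b\,s_j^\chi\quad\text{for all large }j\text{ with }\|x^j-\bar x\|<\epsilon. \tag{26}$$
For these $j$, (25) and the concavity of $s^{1-\chi}$ give
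$$\|x^{j+1}-x^j\|\le C_1\big(s_j^{1-\chi}-s_{j+1}^{1-\chi}\big).$$
Choose a large $j_0$ with $\|x^{j_0}-\bar x\|+C_1s_{j_0}^{1-\chi}<\epsilon$. By induction and summation, all later iterates stay within distance less than $\epsilon$ of $\bar x$. So the sequence has finite length and converges to $\bar x$, with
$$\|x^j-\bar x\|\le C_1s_j^{1-\chi}\qquad(j\ge j_0). \tag{27}$$

iv) We prove (a). Suppose $\bar x$ is not critical. Lemma 4 gives (26) with $\chi=0$, so $x^j\to\bar x$. The same lemma then shows that $w$ is eventually constant, and that $\sigma_k\ge\eta$ in all late inner loops. By Lemmas 5 and 6, $\delta^j$ is bounded away from zero. This contradicts (25) and $s_j\to0$.

v) We prove (b). Let $j$ be large with $\|x^j-\bar x\|\le1$. Consider any trial step at $x^j$ at which step 5 does not double $w$. Either $\sigma_k>\sigma_0$, or the unsaturated planes have total weight greater than $\frac12$. Assume the latter, and recall that $\nu_l\theta_l=\lambda_l$ for unsaturated planes. Let $b,\chi$ be given by Lemma 7.

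*Case $m=0$.* All unsaturated planes belong to branch $0$. Hence (13) and (20) give $C_0\sigma_k\ge\frac12bs_j^\chi$.

*Case $m=1$.* Here $c(\bar x)\ge0$, so $|\ell_0(x^j)|=\mu c(x^j)\ge\mu s_j$. By (13), the total multiplier $\nu^f$ of branch $0$ satisfies
$$\nu^f\le\frac{\sigma_k^2}{\mu s_j}.$$
If $\nu^f\ge\frac14$, then $\sigma_k^2\ge\mu s_j/4$. Otherwise, since $\lambda_l\le\nu_l$, the unsaturated planes of branch $1$ have total weight at least $\frac14$. Apply (20) to the terms with $i_l\neq0$. With (13) this yields
$$\tfrac14bs_j^\chi\le C_0\sigma_k+\Lambda\nu^f\le C_0\sigma_k+\frac{\Lambda\sigma_k^2}{\mu s_j}.$$

Put $\bar\chi=(1+\chi)/2<1$. As $s_j\le1$ for large $j$, every alternative above, including $\sigma_k>\sigma_0$, implies
$$\sigma_k\ge\bar b\,s_j^{\bar\chi} \tag{28}$$
for some $\bar b>0$ independent of $j$, $k$ and $w$. An accepted step has passed step 5 without a doubling of $w$. So (26) holds with exponent $\bar\chi$, and part iii) proves (b).

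vi) We prove (c). Lemma 1 gives (4). Since $x^j\to\bar x$, Lemma 4 shows that $w$ is eventually constant. Fix this final value. From some index $j_1$ on, (28) then holds for every trial step of loop $j$.

For $\eta>0$ put
$$\tau^*(\eta)=\sup_{x\in X,\ \|x-\bar x\|\le1}\ \inf\{\bar\tau:\bar\tau\text{ is a barrier for }(x,\eta)\}.$$
This number is finite by Lemma 5 and compactness. The barrier property is a first-order statement about definable data, so $\tau^*$ is definable. It is therefore bounded by a power of $1/\eta$ as $\eta\to0$.

Apply Lemma 6 with $\eta=\bar bs_j^{\bar\chi}$ and a barrier $\bar\tau\le\tau^*(\eta)+1$. After increasing $j_1$, we obtain $P>0$ such that for $j\ge j_1$, loop $j$ has at most $Cs_j^{-P}$ trial steps and $\delta^j\ge s_j^P/C$.

For $j_1\le i\le j$ we have $s_i\ge s_j$, so (25) gives $s_i-s_{i+1}\ge s_j^P/C$. Summing gives $j-j_1+1\le Cs_j^{-P}$. Each of these loops has at most $Cs_j^{-P}$ trial steps, so $n_j\le Cs_j^{-2P}$. Inserting this in (27), with exponent $\bar\chi$, proves (c) with $\zeta=(1-\bar\chi)/(2P)$. □

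**Remark 1** A point which is not qualified is automatically critical. This includes points where the normal cone of an active branch contains a line. At such a limit the theorem asserts convergence and finite length, but not the KKT condition (4).

**Remark 2** The constants $C$ and $\zeta$ depend on the problem and on the run. The proof does not give an explicit exponent.

## 5 Application to flight control

### 5.1 Banded norms and internal stability

In the longitudinal flight problem of [1], $x$ collects the gains of the autopilot, the flight controller and a low-pass filter. The closed-loop matrices $A_i(x)$ are polynomial in $x$. Let $S$ be the set where they are all stable, and put
$$h(x)=\epsilon+\max_i\max\{\operatorname{Re}\lambda:\lambda\text{ an eigenvalue of }A_i(x)\},\qquad\epsilon>0.$$
Then $h$ is continuous and semialgebraic on $\mathbb R^n$, and $S=\{h<\epsilon\}$ is open and contains $X$.

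Up to an additive constant, $f$ and $c$ are maxima of squared weighted $H_\infty$-norms over compact frequency bands. They are lower $C^2$ on $S$ by [1, Lemma 4]. The transfer functions are rational in $x$ and the frequency, so $f$ and $c$ are semialgebraic by the Tarski–Seidenberg theorem. Theorem 1 gives the following.

**Corollary 1** *Start Algorithm A, with the oracle of Sect. 3.1, from gains satisfying $h(x^1)\le0$. Then every serious iterate has stability margin $\epsilon$. If the gains stay bounded, the algorithm either stops at a critical point of (1) or converges to one with finite length. This holds whatever the Jordan structure of the limiting closed-loop matrices. If the sequence is infinite and its limit is qualified, the conclusions of Theorem 1(c) hold.*

Suppose the stability margin is inactive at the limit $\bar x$. Then $\bar x$ is qualified unless $c(\bar x)=0$ and $0\in\partial c(\bar x)$, which is the exceptional case already present in [1].

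### 5.2 The two examples revisited

The data of Sect. 2.2 are polynomial. Every bounded run of Algorithm A on them therefore converges, for any admissible choice of the matrices $Q$.

In Sect. 2.3, put $u=t+y_1+y_2$. The epigraph of $f$ is the set of $(y,t)$ with $u\ge0$ and $y_1-y_2^2\le u^2/16$. These two smooth constraints have independent gradients at the origin. The normal cone there is thus generated by $(-1,-1,-1)$ and $(1,0,0)$. The vector $(1,-2)$ has a positive scalar product with both $(-1,-1)$ and $(1,0)$, so the origin is not critical. By Theorem 1(a), Algorithm A finds a serious step there after finitely many trials.

## 6 Conclusion

The theorem of [1] cannot be extended, for the original method, either to convergence of the iterates or to the spectral abscissa. With clipped planes and one adaptive scaling parameter, both extensions hold together. On continuous semialgebraic programs, bounded serious iterates converge with finite length to a Fritz John point of the program or of the constraint violation, without any constraint qualification. At a qualified limit one also obtains KKT conditions and a power rate in the number of trial steps. We have not obtained a rate at unqualified limits, and we have not tested the modified method numerically.

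## References

1. Gabarrou M, Alazard D, Noll D (2013) Design of a flight control architecture using a non-convex bundle method. Math Control Signals Syst 25:257–290
2. Dao MN (2015) Bundle method for nonconvex nonsmooth constrained optimization. J Convex Anal 22:1061–1090
3. Dao MN, Gwinner J, Noll D, Ovcharova N (2016) Nonconvex bundle method with application to a delamination problem. Comput Optim Appl 65:173–203
4. Noll D (2014) Convergence of non-smooth descent methods using the Kurdyka–Łojasiewicz inequality. J Optim Theory Appl 160:553–572
5. Atenas F, Sagastizábal C, Silva PJS, Solodov M (2023) A unified analysis of descent sequences in weakly convex optimization, including convergence rates for bundle methods. SIAM J Optim 33:89–115
6. Xu J, Li G, Pong TK (2026) Kurdyka–Łojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: bundle, quadratic penalty, and moving balls approximation methods. arXiv:2610.26263
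7. Bolte J, Pauwels E (2016) Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs. Math Oper Res 41:442–465
8. Burke JV, Lin Q (2021) Convergence of the gradient sampling algorithm on directionally Lipschitz functions. arXiv:2107.04918
9. Noll D, Prot O, Rondepierre A (2008) A proximity control algorithm to minimize nonsmooth and nonconvex functions. Pacific J Optim 4:569–602
10. Kiwiel KC (1985) Methods of descent for nondifferentiable optimization. Lecture Notes in Mathematics 1133. Springer, Berlin
11. Shor NZ (1985) Minimization methods for non-differentiable functions. Springer, Berlin
12. Byrd RH, Nocedal J, Waltz RA (2008) Steering exact penalty methods for nonlinear programming. Optim Methods Softw 23:197–213
13. Kurdyka K (1998) On gradients of functions definable in o-minimal structures. Ann Inst Fourier 48:769–783
14. Bolte J, Daniilidis A, Lewis A, Shiota M (2007) Clarke subgradients of stratifiable functions. SIAM J Optim 18:556–572
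15. Bolte J, Daniilidis A, Lewis A (2009) Tame functions are semismooth. Math Program 117:5–19
16. Attouch H, Bolte J, Svaiter BF (2013) Convergence of descent methods for semi-algebraic and tame problems. Math Program 137:91–129
17. Rockafellar RT, Wets RJ-B (1998) Variational analysis. Springer, Berlin
18. van den Dries L, Miller C (1996) Geometric categories and o-minimal structures. Duke Math J 84:497–540
19. Daniilidis A, Georgiev P (2004) Approximate convexity and submonotonicity. J Math Anal Appl 291:292–301
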